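\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xtr}{X_{\mathrm{train}}}
\newcommand{\Ytr}{Y_{\mathrm{train}}}
\newcommand{\Ztr}{Z_{\mathrm{train}}}
\newcommand{\Ktr}{K_{\mathrm{train}}}
\newcommand{\Ytest}{Y_{\mathrm{test}}}
\newcommand{\Ztest}{Z_{\mathrm{test}}}
\newcommand{\ftest}{f_{\mathrm{test}}}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}

\title{Whitening a Basis of Examples Shows Directly\\
That Training Uses Only the Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can generalize only from those properties of a dataset that its
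training procedure can detect. Wadia et al.\ proved that if the first layer is
dense and isotropically initialized, gradient descent detects nothing about the
inputs beyond their Gram matrix $K$. Existing arguments establish a rotation
invariance and then appeal to a classification of rotation invariants. We
replace both steps by one factorization: whitening a basis of the examples
writes the initial activations as noise times an explicit function of $K$. The
proof takes a few lines and treats training and test points together. It holds
at every rank and for every isotropic initialization, and it gives a formula
for the law of the entire training trajectory.
\end{abstract}

\section{Introduction}

The Gram matrix $K=X^\top X$ of a dataset $X$ lists the inner products between
its examples. Kernel methods access their inputs through such a matrix by
design. \citet[Theorems 2.1.1 and 2.2.1]{wadia} showed that a network with a
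dense, isotropically initialized first layer is confined to $K$ as well,
whatever its later layers and its loss. Since whitening erases some or all of
$K$, their theorem explains how this common preprocessing step can damage
generalization. The purpose of this paper is to give a simpler proof.

\subsection{One Factorization Proves the Theorem}

The idea is clearest when the $n$ examples are linearly independent. If $W^0$
is the initial first layer, the initial activations are
\begin{equation}\label{eq:idea}
  W^0X=\bigl(W^0\,XK^{-1/2}\bigr)\,K^{1/2}.
\end{equation}
The whitened examples $XK^{-1/2}$ are orthonormal. By isotropy, the factor in
parentheses is therefore distributed as the first $n$ columns of $W^0$,
regardless of the data. Thus the activations start as noise times a function of
$K$, and gradient steps bring in the inputs only through $K$ again. When the
examples are linearly dependent, we whiten a basis chosen from among them.

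\subsection{Earlier Arguments Go Through Rotation Invariance}

The two earlier routes known to us have the same three stages.
\begin{enumerate}
\item[(i)] Show that replacing $X$ by $RX$, with $R$ orthogonal, preserves the
  relevant distribution.
\item[(ii)] Invoke a theorem saying that a rotation invariant function of $X$
  is a function of $K$.
\item[(iii)] Convert this into conditional independence for the trained model.
\end{enumerate}
\citet{wadia} carry out (i) at initialization by a change of variables in an
integral. They cite the first fundamental theorem of invariant theory for (ii),
and use a causal diagram or an induction on mutual information for (iii). Test
points require a second pass.

The shortest alternative we know is assembled from work on rotation invariant
learners \citep{ng,span,kernelization}. Stage (i) is an induction coupling two
training runs \citep[Section~2]{spindly}. Stage (ii) is the fact that a Gram
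matrix determines its vectors up to an orthogonal map; \citet[Section~4.1]{li}
point out this use of it in a footnote. Stage (iii) is the measurable
factorization of an invariant function through a maximal invariant
\citep[Chapter~6]{lehmann}.

Our proof computes the conditional law for a single dataset and observes that
$X$ has dropped out. It needs no coupling of runs, no classification theorem,
and no factorization theorem. Its ingredients are old. The recursion for the
activations, which we rederive in one line, is the one used by \citet{wadia}.
The matrix $C$ below is the Nystr\"om feature matrix of kernel methods
\citep{nystrom}. Absorbing a data-dependent rotation into symmetric noise is a
classical device of multivariate statistics \citep{wijsman}. The closest use we
know is by \citet[Appendix~C.5.11]{golikov}, who absorb the polar factor of a
data matrix of full column rank into the initialization of a linear
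autoencoder, as in Eq.\,\ref{eq:idea}. Our contribution is the observation that
this step, applied to a basis selected by $K$, proves the general theorem.

\section{Dependence of the Training Trajectory on the Data}

Let $X\in\R^{d\times n}$ hold the training inputs $\Xtr$ and any number of test
inputs, possibly none, and let $K=X^\top X$. Write $\D$ for the data: any
random variable that determines $X$ and the training labels $\Ytr$. It may also
contain the test labels, or the inputs before preprocessing. We assume nothing
about the distribution of $\D$ or the rank of $X$.

All spaces are standard Borel and all given maps are measurable. The
conditional mutual information $\I(A;\D\mid S)$ vanishes exactly when $A$ and
$\D$ are independent given $S$. If $S$ is a function of $\D$, this means that
the law of $A$ given $\D$ is a measurable function of $S$.

\subsection{After Initialization, the Inputs Enter Only Through $K$}

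The model is
\begin{equation}
  f(X)=g_\theta(Z),\qquad Z=WX,
\end{equation}
with first layer $W\in\R^{m\times d}$ and an arbitrary remainder $g_\theta$.
Let $\xi$ collect the initial value $\theta^0$ and the sequence of minibatch
indices. The randomness $(W^0,\xi)$ of the algorithm is independent of $\D$,
and the first layer is isotropic:
\begin{equation}\label{eq:iso}
  (W^0R,\xi)\eqlaw(W^0,\xi)\qquad\text{for every fixed }R\in O(d).
\end{equation}
This includes the setting of \citet{wadia}, in which $W^0R\eqlaw W^0$ and $W^0$
is drawn independently of everything else. The rows of $W^0$ need not be
Gaussian or independent, and $W^0$ need not have a density.

Let $L^t$ be the loss on the minibatch of step $t$, which may be the whole
training set. Put $G^t=\partial L^t/\partial Z^t\in\R^{m\times n}$, with zero
columns outside the minibatch. By the chain rule, the first layer update is
$W^{t+1}=W^t-\eta\,G^tX^\top$. Multiplying on the right by $X$, we can write a
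training step as
\begin{equation}\label{eq:step}
  Z^{t+1}=Z^t-\eta\,G^tK,\qquad
  \theta^{t+1}=\theta^t-\eta\,\frac{\partial L^t}{\partial\theta^t}.
\end{equation}
Both derivatives are computed from $Z^t$, $\theta^t$, $\Ytr$ and the minibatch
indices. Iterating Eq.\,\ref{eq:step} therefore defines a fixed measurable map
$\Phi$ that produces the whole trajectory:
\begin{equation}\label{eq:phi}
  T:=(Z^t,\theta^t)_{t\ge0}=\Phi(Z^0,\xi;K,\Ytr).
\end{equation}

\subsection{The Initial Activations Are Noise Times a Function of $K$}

For a set $J$ of examples, let $X_J$ be the corresponding columns of $X$. Then
$K_{JJ}=X_J^\top X_J$ and $K_{J:}=X_J^\top X$ are submatrices of $K$, and
$K_{JJ}$ is invertible exactly when the columns of $X_J$ are linearly
independent. Put $r=\operatorname{rank}K=\operatorname{rank}X$, let $J$ be the
lexicographically first set of $r$ indices with $K_{JJ}$ invertible, and define
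\begin{equation}\label{eq:C}
  C=K_{JJ}^{-1/2}K_{J:}\in\R^{r\times n}.
\end{equation}
Both $r$ and $J$ are determined by which principal minors of $K$ vanish, so
$r$, $J$ and $C$ are measurable functions of $K$. Write $W^0_{1:r}$ for the
first $r$ columns of $W^0$. If $r=0$, products of empty matrices are zero.

\begin{theorem}\label{thm:main}
Given $\D$, the trajectory $T$ has the same law as
\begin{equation}\label{eq:law}
  \Phi\bigl(W^0_{1:r}\,C,\ \xi;\ K,\Ytr\bigr).
\end{equation}
Consequently, $\I(T;\D\mid K,\Ytr)=0$.
\end{theorem}

\begin{proof}
Condition on $\D$. This fixes $X$ and leaves the law of $(W^0,\xi)$ unchanged.
The matrix $U=X_JK_{JJ}^{-1/2}$ satisfies $U^\top U=I$ and has the same column
space as $X$. Hence $X=UU^\top X=UC$, and
\[
  Z^0=(W^0U)\,C.
\]
Complete the columns of $U$ to an orthogonal matrix $R$. Then $W^0U$ consists
of the first $r$ columns of $W^0R$, so Eq.\,\ref{eq:iso} gives
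$(W^0U,\xi)\eqlaw(W^0_{1:r},\xi)$. Substituting in Eq.\,\ref{eq:phi} yields
Eq.\,\ref{eq:law}. That expression is a measurable function of $(K,\Ytr)$ and
of $(W^0,\xi)$, whose law is fixed. Its law given $\D$ is therefore a
measurable function of $(K,\Ytr)$.
\end{proof}

Both of the original statements are special cases.

\begin{corollary}[Theorems 2.1.1 and 2.2.1 of \citealp{wadia}]\label{cor:main}
Let $\Ktr=\Xtr^\top\Xtr$, let $\Ztr^t$ and $\Ztest^t$ be the training and test
columns of $Z^t$, and let $\ftest^t=g_{\theta^t}(\Ztest^t)$. For every $t$,
\[
  \I(\Ztr^t,\theta^t;\Xtr\mid\Ktr,\Ytr)=0
  \qquad\text{and}\qquad
  \I(\ftest^t;X\mid K,\Ytr)=0.
\]
\end{corollary}

\begin{proof}
The variables $(\Ztr^t,\theta^t)$ and $\ftest^t$ are functions of $T$, and $X$
is a function of $\D$. Apply Theorem~\ref{thm:main} with $X=\Xtr$ for the first
identity, and with the test inputs included for the second.
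\end{proof}

\section{Whitening and Generalization}

We now recover the consequences for whitening drawn in Section~3.1 of
\citet{wadia}. Whitening replaces $X$ by $\hat X=MX$, where the $d\times d$
matrix $M$ is computed from the data so that $\hat X$ has the rank of $X$ and
all its nonzero singular values equal one. We train on $\hat X$ and put
$\hat K=\hat X^\top\hat X$, while keeping the raw inputs and all labels in
$\D$.

\subsection{In High Dimension, Whitening Leaves Only the Labels}

\begin{corollary}
If the training and test inputs are linearly independent and are whitened
together, then $\I(\ftest^t;X,\Ytest\mid\Ytr)=0$. If the training inputs are
linearly independent and $M$ is computed to whiten them alone, then
$\I(\theta^t;\Xtr\mid\Ytr)=0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the whitened inputs, omitting the test inputs
in the second case. In both cases $\hat K=I$ is constant and can be removed
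from the conditioning.
\end{proof}

Because $\D$ may contain $\Ytest$, the statement about test labels does not
require them to be a function of the inputs.

\subsection{In Low Dimension, Whitening Leaves Fewer Parameters}

\begin{corollary}
Suppose that $n>d$ and the first $d$ columns of $X$ are linearly independent.
Given $\Ytr$, the law of the test predictions is determined by
$nd-d(d-1)/2$ scalars computed from $X$. If all inputs are whitened together,
$(n-d)d$ scalars suffice.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} it is enough to encode the Gram matrix. Here
$J=\{1,\dots,d\}$, and $K=C^\top C$ is determined by $K_{J:}$. This matrix has
$nd$ entries, of which $d(d-1)/2$ are repeats because $K_{JJ}$ is symmetric.

For whitened data we use the encoding of \citet{wadia},
$B=\hat X_J^{-1}\hat X$. Its first $d$ columns form the identity, which leaves
$(n-d)d$ entries. Since $\hat X\hat X^\top=I$, we have
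$BB^\top=\hat K_{JJ}^{-1}$, and so
$\hat K=B^\top\hat K_{JJ}B=B^\top(BB^\top)^{-1}B$.
\end{proof}

\section{Discussion}

\paragraph{Could the remaining linear algebra be avoided?}
Not entirely, because the theorem implies the classification used in stage
(ii). Suppose that $A^\top A=B^\top B$. Let $X$ be uniform on $\{A,B\}$, let
the labels be constant, and let $W^0$ be uniform on $O(d)$. Conditional
independence at $t=0$ forces $W^0A\eqlaw W^0B$, so the orbits $O(d)A$ and
$O(d)B$ intersect and hence coincide. Any proof in this generality must
therefore contain that fact in some form. Earlier arguments import it and add
stages (i) and (iii) around it. Here it is contained in the one-line identity
$X=UC$, which also supplies the conditional law and its measurability.

\paragraph{Other optimizers and open directions.}
The proof uses the optimizer only through Eq.\,\ref{eq:phi}. It therefore
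allows any update of $\theta$ computed from the activations, the labels and
earlier values of $\theta$. It also allows momentum and weight decay in the
first layer: if $V^0=0$, $V^{t+1}=\beta V^t+G^tX^\top+\lambda W^t$ and
$W^{t+1}=W^t-\eta V^{t+1}$, then multiplying by $X$ again gives a recursion in
which the inputs appear only through $K$. Convolutional first layers and
coordinatewise adaptive updates of $W$ fall outside the argument. It would be
useful to have an equally explicit description of the information available to
those models.

\end{document}
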